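# A Counting Proof of the Recovery Guarantees for Matrix Completion with Correlated Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao et al. proved that information cascading matrix completion (ICMC) recovers a non-degenerate low-rank matrix with high probability under two models of correlated erasures, provided that the observation probabilities are large enough. This paper derives both guarantees from one union bound over small certificates of failure. The proof uses no concentration inequality and has no parameter to tune. It gives an explicit constant and holds simultaneously for all starting sets of the prescribed type (columns or rows). For the temporal model, a separate count lowers the sufficient number of observations of an $n\times n$ matrix of rank $r$ to $O(n^{2-1/r}\log^{1/r}n)$, when all channels have the same erasure parameters and the rank and burst length are fixed.**

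***Index Terms*—matrix completion, correlated erasures, phasor measurement unit, union bound, bootstrap percolation.**

## I. Introduction

Data recorded by phasor measurement units (PMUs) form matrices of approximately low rank, so lost measurements can be estimated by matrix completion. The classical guarantees [2], [7] assume that the observed positions are sampled uniformly at random. PMU losses come in groups, because a channel may fail for several consecutive instants or a device may lose all its channels at once.

Gao, Wang, Ghiocel, Chow, Fardanesh, and Stefopoulos [6] modeled these two effects and proved a recovery theorem for each. The theorems concern the ICMC algorithm of Meka, Jain, and Dhillon [9], and their proofs adapt that of [9, Theorem 4.1]. Each proof follows the algorithm through two phases and applies a Chernoff bound and a union bound in each phase. A deviation parameter is chosen jointly with the constant of the theorem so that the estimates fit together. We know of no later simplification.

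Here we count the ways in which the algorithm can fail. For a matrix of rank $r$ with at most $n$ rows and columns, every failure has a certificate consisting of at most $2r$ rows and columns. There are at most $2n^{2r}$ certificates, and each requires many independent trials to be *all* unsuccessful. The inequality $1-x\le e^{-x}$ then finishes the proof.

Two ingredients of the earlier proofs are retained. One is to examine the common neighbors of the starting set and one more vertex [6], [9]. The other is to obtain independence from well-separated rows, or from one channel per PMU [6]. The count is modeled on the standard proof that random graphs satisfy extension axioms [1], [4].

This paper makes three contributions. (1) Theorems 1 and 2 of [6] are proved in full from one short lemma. (2) The same proof reduces the failure probability from $n^{-\gamma}$ to $n^{-\gamma r}$ and allows the starting set to depend on the erasures. (3) For temporal erasures, a second count replaces $r+1$ by $r$ in the exponent of the sampling condition. This partly addresses the request for better bounds in [6, Section VI].

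Section II describes ICMC. Section III contains the complete proofs of the two guarantees. Section IV gives the improved exponent and is not needed for those proofs. Section V concludes.

## II. Low-rank Matrix Completion by ICMC

Let $M\in\mathbb C^{n_1\times n_2}$ have rank $r\ge1$. Rows represent sampling instants and columns represent channels. As in [6], $M$ is *non-degenerate*: $M=XY^T$ with $X\in\mathbb C^{n_1\times r}$ and $Y\in\mathbb C^{n_2\times r}$, where any $r$ rows of either factor are linearly independent. Put
$$n=\max(n_1,n_2),\qquad \rho=\min(n_1,n_2)/n .$$
Logarithms are natural. We take $n\ge2$, since the probability bounds below are trivial for $n=1$.

The observed entries are the edges of a bipartite graph. Its two *sides* are the set $U$ of rows and the set $V$ of columns. ICMC begins with a *starting set* of $r$ infected vertices on one side. It then infects any vertex that has at least $r$ infected neighbors, until no such uninfected vertex remains.

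The algorithm sets the factor rows indexed by the starting set equal to the identity matrix. Whenever it infects a vertex, it computes the corresponding factor row from $r$ observed entries that join the vertex to infected neighbors.

*If every vertex is infected, then $M$ is recovered.* To check this, replace $(X,Y)$ by $(XG^T,YG^{-1})$, with the invertible matrix $G$ chosen so that the starting rows form the identity. This preserves $M$ and non-degeneracy. By induction, every computed row equals the true row, because both solve the same nonsingular $r\times r$ system.

## III. Recovery under Correlated Erasures

### A. Certificates of failure

Fix the side on which ICMC starts. A *test set* consists either of $r+1$ vertices of that side or of a single vertex of the other side. For a test set $A$ and a vertex $w$ on the side opposite to $A$, let $E(A,w)$ be the event that $w$ is adjacent to every vertex of $A$.

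**Lemma 1.** *Let $\gamma>0$. Suppose that, for each test set $A$, the events $E(A,w)$ include a mutually independent family whose probabilities sum to at least $(\gamma+4)r\log n$. Then, with probability at least $1-n^{-\gamma r}$, ICMC recovers $M$ from every starting set on the chosen side.*

*Proof:* Suppose that the run from a starting set $I$ leaves a vertex $v$ uninfected. If possible, take $v$ on the starting side and put $A=I\cup\{v\}$. Otherwise put $A=\{v\}$. Every common neighbor of $A$ is infected: in the first case it is adjacent to all of $I$, and in the second case the whole starting side is infected. These common neighbors are adjacent to $v$, so there are at most $r-1$ of them.

Thus a failure yields a test set $A$ and a set $B$ of $r-1$ vertices on the opposite side such that no event $E(A,w)$ with $w\notin B$ occurs. There are at most $2n^{r+1}\cdot n^{r-1}$ pairs $(A,B)$. For a fixed pair, omitting the events indexed by $B$ lowers the sum in the hypothesis by at most $r-1$. Independence and $1-x\le e^{-x}$ now give
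$$\Pr(\text{some run fails})\le 2n^{2r}\,e^{\,r-1-(\gamma+4)r\log n}\le n^{-\gamma r},$$
since $2e^{r-1}\le4^r\le n^{2r}$. ∎

In both applications we take
$$c(\gamma)=(\gamma+4)/\rho .$$
The constant in [6] also depends on the fixed ratio $\rho$, and the proof of Theorem 1 there requires it to exceed $2(\gamma+2)/\rho$.

### B. Temporally correlated erasures

In the temporal model of [6], every position $(t,j)$ carries an independent coin, which is *good* with probability $p_j$. A bad coin erases the entries of column $j$ at times $t,\dots,t+\tau_j-1$. Hence entry $(t,j)$ is observed exactly when the coins $(s,j)$ with $\max(1,t-\tau_j+1)\le s\le t$ are all good. Let $p=\min_jp_j$ and $\tau=\max_j\tau_j$.

**Theorem 1.** *Let $\gamma>0$. In the temporal model, assume that*
$$p\ge\left(\frac{c(\gamma)\tau r\log n}{n}\right)^{\frac1{\tau(r+1)}}. \tag{1}$$
*Then, with probability at least $1-n^{-\gamma r}$, ICMC recovers $M$ from every starting set of $r$ columns.*

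*Proof:* Given a test set $A$, take the vertices $w$ on the opposite side with indices $1,\tau+1,2\tau+1,\dots$. There are at least $\rho n/\tau$ of them. Their events $E(A,w)$ are independent, because distinct columns use disjoint sets of coins, and so do rows at least $\tau$ apart. Each event requires at most $\tau(r+1)$ coins to be good. By (1), the probabilities sum to at least
$$\frac{\rho n}{\tau}\,p^{\tau(r+1)}\ge(\gamma+4)r\log n,$$
and Lemma 1 applies. ∎

Since $n^{-\gamma r}\le n^{-\gamma}$, choosing the $r$ columns of highest weight gives [6, Theorem 1]. This deduction is valid whether weight means expected degree or observed degree.

### C. Channel-correlated erasures

In the channel model of [6], the columns are divided among $S$ PMUs. PMU $i$ has $d_i$ channels, and $d_{\max}=\max_i d_i$. At each instant, PMU $i$ loses all its measurements with probability $1-q_i$. Otherwise its $j$th channel is observed with probability $p_{ij}$. All these random choices are independent.

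**Theorem 2.** *Let $\gamma>0$. In the channel model, assume that for all $i$ and $j$,*
$$p_{i1}q_i\ge\left(\frac{c(\gamma)d_{\max}r\log n}{n}\right)^{\frac1{r+1}}
\quad\text{and}\quad
p_{ij}q_i\ge\frac{c(\gamma)r\log n}{n}. \tag{2}$$
*Then, with probability at least $1-n^{-\gamma r}$, ICMC recovers $M$ from every starting set of $r$ rows.*

*Proof:* If the test set $A$ consists of $r+1$ rows, let $w$ range over the first channels of the $S\ge\rho n/d_{\max}$ PMUs. These events $E(A,w)$ are independent and have probabilities $(p_{i1}q_i)^{r+1}$. If $A$ consists of channel $j$ of PMU $i$, let $w$ range over all $n_1\ge\rho n$ rows. These events are independent and each has probability $p_{ij}q_i$. In both cases (2) makes the sum at least $(\gamma+4)r\log n$, and Lemma 1 applies. ∎

Choosing the $r$ rows of highest weight gives [6, Theorem 2].

## IV. A Sharper Condition for Temporal Erasures

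The term $r+1$ in (1) comes from the size of a test set. It can be lowered to $r$ by using the entire final infected set as the certificate. The argument adapts the classical count of cuts that proves the connectivity of a random graph [3], with stars of $r$ edges in place of single edges.

The infection rule is known as $r$-neighbor bootstrap percolation, and examining the sets at which it can stop is a standard approach (see, e.g., [5]). For Erdős–Rényi graphs, the critical edge probability for a bounded starting set is already known to have order $n^{-1/r}$ [8]. No result of these papers is used below.

**Theorem 3.** *Let $\gamma>0$. In the temporal model, assume that*
$$p\ge\left(\frac{4(\gamma+7)\tau r\log n}{\rho n}\right)^{\frac1{\tau r}}. \tag{3}$$
*Then, with probability at least $1-n^{-\gamma}$, ICMC recovers $M$ from every starting set of $r$ columns.*

*Proof:* Put $m=\rho n$. Since $p\le1$, condition (3) implies $m\ge2r$. Consider pairs $(L,R)\ne(U,V)$ with $L\subseteq U$, $R\subseteq V$, and $|R|\ge r$. Call such a pair *closed* if no vertex outside $L\cup R$ has $r$ neighbors inside it. Every failed run ends at a closed pair.

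Fix a pair, and write $\ell=|L|$, $k=|R|$, $\ell'=n_1-\ell$, and $k'=n_2-k$. Divide each of $L$ and $R$, in index order, into groups of $r$ vertices, and discard the remainders. A *star* is the set of $r$ entries that join one group to one vertex outside $L\cup R$ on the opposite side. The number of stars is
$$T=\lfloor k/r\rfloor\,\ell'+\lfloor \ell/r\rfloor\,k' .$$
If the pair is closed, no star is fully observed.

Any two stars occupy either the same set of columns or disjoint sets of columns. Stars on the same columns follow one another in time without interleaving. From each such sequence keep the stars numbered $1,\tau+1,2\tau+1,\dots$. At least $T/\tau$ stars are kept, and they use disjoint sets of at most $\tau r$ coins each. Therefore
$$\Pr\big((L,R)\text{ is closed}\big)\le\exp(-p^{\tau r}T/\tau). \tag{4}$$

Let $h=\max\{1,\min(\ell,\ell'),\min(k,k')\}$. We claim that
$$T\ge mh/(4r). \tag{5}$$
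Note that $\lfloor x/r\rfloor\ge x/(2r)$ for $x\ge r$. If $\ell<r$, then $h\le k$ and $\ell'\ge m/2$, so $2rT\ge k\ell'\ge mh/2$. If $\ell\ge r$, then one of the two minima in $h$ is positive, because $(L,R)\ne(U,V)$. In that case
$$2rT\ge k\ell'+\ell k'\ge\max\{n_2\min(\ell,\ell'),\,n_1\min(k,k')\}\ge mh .$$
This proves (5).

By (3)–(5), the pair is closed with probability at most $n^{-(\gamma+7)h}$. For a given $h$, each of $L$ and $R$ either has at most $h$ elements or omits at most $h$ elements of its side. So there are at most $4(n+1)^{2h}\le n^{6h}$ pairs with that value of $h$. The probability that some pair is closed is at most
$$\sum_{h\ge1}n^{-(\gamma+1)h}=\frac1{n^{\gamma+1}-1}\le n^{-\gamma}. \qquad ∎$$

Now fix $r$, $\tau$, $\rho$, and $\gamma$, and let $p_j=p$ and $\tau_j=\tau$ for all $j$. With equality in (3), the expected number of observations is $O(n^{2-1/r}\log^{1/r}n)$. The corresponding bound in [6] is $O(n^{2-1/(r+1)}\log^{1/(r+1)}n)$.

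In this setting the power of $n$ in (3) cannot be improved. From a starting set fixed in advance, ICMC makes no progress unless some row is observed in all $r$ starting columns. That event has probability at most $(\tau-1)p^r+np^{\tau r}$, which tends to zero whenever $np^{\tau r}\to0$.

## V. Conclusion and Discussions

Both recovery guarantees of [6] follow from one count of failure certificates. The erasure model enters only through the choice of independent events. The factor $r\log n$ in the sampling conditions matches the logarithm of the number of certificates, so all starting sets are covered at no extra cost.

The results assume a non-degenerate matrix of exactly rank $r$ and do not address noise. The lower bound in Section IV is specific to ICMC, and other algorithms may need far fewer observations under the same erasure models.
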